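\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\as}{\alpha_\star}

\title{Empirical Bayes evidence and the optimal constants in oracle inequalities for Gaussian linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian regression with known variance, an oracle inequality bounds the prediction risk by the approximation error of a model, plus $A\sigma^2$ times its dimension, plus $B\sigma^2$ times its negative log prior probability. We determine all pairs $(A,B)$ that can be attained for every design and every prior. For $A=1$, the optimal $B$ is $2.5100\ldots$, compared with the value 4 of Leung and Barron. The result comes from an exact property of the empirical prior with precision $\gamma$ and likelihood power $\alpha$. Its rescaled negative log-evidence is an unbiased estimate of the risk of some estimator, for every design and model prior, if and only if $\alpha+\gamma\le1$ and $\log(1+\alpha/\gamma)\ge2\alpha$. The proof rests on a strengthened logarithmic Sobolev inequality. The optimal estimator is defined through a differential equation. An explicit average of posterior means over error variances loses only one unit in $A$, and it shows that orthogonal designs are asymptotically least favorable for sparse prediction. Neither estimator is claimed to be computable in polynomial time.
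\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}
\label{eq:model}
y\sim\nm_n(\mu,\sigma^2I_n),
\end{equation}
where $\sigma$ is known and $\mu\in\RR^n$ is arbitrary, and that we wish to estimate $\mu$ using a few columns of a fixed $n\times p$ matrix $X$. No conditions are placed on $X$, and $p$ may be much larger than $n$. For a {\em configuration} $S\subseteq\{1,\ldots,p\}$, let $P_S$ be the orthogonal projection onto the span of the corresponding columns, and let $d_S$ be its rank. Every finite family of linear subspaces arises in this way. Given a prior $\pi$ on configurations, the usual way to certify an estimator $\hat\mu$ is an {\em oracle inequality},
\begin{equation}
\label{eq:oracle}
\E_\mu\|\hat\mu-\mu\|^2\le\min_S\Bigl\{\|\mu-P_S\mu\|^2+A\sigma^2d_S+B\sigma^2\log\frac1{\pi(S)}\Bigr\},\quad\text{for all $\mu\in\RR^n$}.
\end{equation}
When $A=1$, the first two terms are exactly the risk of least squares in configuration $S$, so $B$ is the price of not knowing which configuration to use. Call a pair $(A,B)$ of non-negative numbers {\em attainable} if, for every $n$, $X$, and $\pi$, some estimator satisfies \eqref{eq:oracle}.

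Birg\'e and Massart (2001) proved inequalities of this kind for penalized least squares, with a factor larger than one in front of the minimum. Leung and Barron (2006) removed that factor by exponential weighting, and showed that $(1,4)$ is attainable. Their result has been developed by Dalalyan and Tsybakov (2008), Rigollet and Tsybakov (2011), Alquier and Lounici (2011), Dalalyan and Salmon (2012), and Bellec (2018), among others. To our knowledge, 4 is still the smallest known value of $B$ for general families of projections. On the other side, the minimax risk for an $s$-sparse vector of $p$ normal means is asymptotically $2\sigma^2s\log(p/s)$ (Donoho et al., 1992), so $B$ cannot be less than 2. The constant 2 has been reached for special designs, such as orthogonal ones (Donoho and Johnstone, 1994) and those with independent Gaussian entries (Su and Cand\`es, 2016).

A closely related construction is the empirical prior of Martin, Mess, and Walker (2017). It combines a conjugate prior, centered at the least squares fit and having relative precision $\gamma$, with the likelihood raised to a power $\alpha$. Yang and Martin (2020) approximate the resulting posterior by maximizing a lower bound on its log-evidence, and they average their fits over a grid of error variances. Their concentration rates, like those of Ray and Szab\'o (2022), leave the constants unspecified. For orthogonal designs they also obtain coverage of credible bounds, under the condition $\alpha+\gamma\le1$. We ask what this evidence says about frequentist risk. It turns out that the same condition governs the answer, for all designs.

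In this paper we show that the rescaled negative log-evidence is exactly the unbiased risk estimate of an estimator, and we find the full range of $(\alpha,\gamma)$ for which this holds. This identifies all attainable pairs in \eqref{eq:oracle}. Section~\ref{S:main} reviews the empirical prior, states these results, and gives an explicit, nearly optimal estimator based on averaging over variances. Section~\ref{S:orth} shows that the worst case already occurs with an orthogonal design. Section~\ref{S:discuss} discusses the limits of the results, and the proofs are in three appendices.

\section{High-dimensional regression}
\label{S:main}

\subsection{Empirical prior and the corresponding evidence}

Let $\alpha,\gamma>0$. The empirical prior draws $S\sim\pi$ and then draws the mean vector from $\nm(P_Sy,\gamma^{-1}\sigma^2P_S)$. When $X_S$ has full column rank, this is the usual prior $\nm(\hat\beta_S,\gamma^{-1}\sigma^2(X_S^\top X_S)^{-1})$ on the coefficients. Integrating the fractional likelihood $\exp\{-\alpha\|y-\mu\|^2/(2\sigma^2)\}$ against it gives the {\em evidence}
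\[ D(y)=\sum_S\pi(S)\Bigl(\frac{\gamma}{\alpha+\gamma}\Bigr)^{d_S/2}\exp\Bigl\{-\frac{\alpha}{2\sigma^2}\|y-P_Sy\|^2\Bigr\}. \]
Throughout, $S$ ranges over the support of $\pi$. Define
\[ F(y)=-\frac{2\sigma^2}{\alpha}\log D(y)-n\sigma^2\quad\text{and}\quad\kappa=\frac1\alpha\log\Bigl(1+\frac\alpha\gamma\Bigr). \]
The Gibbs variational formula says that
\begin{equation}
\label{eq:gibbs}
F(y)=\min_q\Bigl[\sum_Sq(S)\{\|y-P_Sy\|^2+\kappa\sigma^2d_S\}+\frac{2\sigma^2}{\alpha}\KL(q,\pi)\Bigr]-n\sigma^2,
\end{equation}
where $q$ ranges over distributions for $S$ and $\KL$ is the Kullback--Leibler divergence. Taking $q$ to be a point mass gives
\begin{equation}
\label{eq:EF}
\E_\mu F(y)\le\min_S\Bigl\{\|\mu-P_S\mu\|^2+(\kappa-1)\sigma^2d_S+\frac{2\sigma^2}{\alpha}\log\frac1{\pi(S)}\Bigr\}.
\end{equation}
So any estimator with risk at most $\E_\mu F(y)$ satisfies \eqref{eq:oracle} with $(A,B)=(\kappa-1,2/\alpha)$. For $\alpha=\frac12$ and $\kappa=2$, the posterior mean is such an estimator; this is the theorem of Leung and Barron (2006). Their argument requires $\alpha\le\frac12$, whereas empirical priors are typically used with $\alpha$ close to 1.

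\subsection{Finite-sample theory}
\label{SS:theory}

Let $\as=0.7968\ldots$ be the unique root in $(0,1)$ of $2\alpha+\log(1-\alpha)=0$, and set
\[ A_\alpha=\frac1\alpha\log\frac1{1-\alpha}-1,\quad0<\alpha<1. \]
This function is increasing, and $A_{\as}=1$. Proofs of the results in this section are in Appendix~\ref{A:main}.

Our first result says exactly when the evidence measures a risk.

\begin{thm}
\label{thm:evidence}
In model \eqref{eq:model}, for fixed $\alpha,\gamma>0$, the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $\alpha+\gamma\le1$ and $\kappa\ge2$.
\item[{\rm(b)}] For every $n$, $X$, and $\pi$, there is an estimator $\hat\mu$ with
\[ \E_\mu\|\hat\mu-\mu\|^2=\E_\mu F(y),\quad\text{for all $\mu\in\RR^n$}. \]
\item[{\rm(c)}] Statement {\rm(b)} holds with ``$\le$'' in place of ``$=$''.
\end{enumerate}
\end{thm}

For $\alpha\ge\as$, condition (a) reduces to $\alpha+\gamma\le1$. In particular, it holds for the values $\alpha=0.99$ and $\gamma=0.005$ used by Yang and Martin (2020). In units where $\sigma=1$, the estimator in (b) is
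\begin{equation}
\label{eq:estimator}
\hat\mu(y)=y+2\nabla\log U(y),\quad\text{where $U>0$ solves}\quad4\nabla^2U=(F-n)U,
\end{equation}
and $\nabla^2$ is the Laplacian. This representation of an estimator and its risk is classical (Brown, 1971; Stein, 1981). What has to be proved is that a positive solution exists.

The theorem also gives a frequentist meaning to the variational objective. The exact evidence lower bound of any approximation, optimized or not, is at most $\log D(y)$. Substituting it for $\log D(y)$ in $F$ therefore gives a conservative estimate of the risk of \eqref{eq:estimator}. This statement concerns \eqref{eq:estimator}, and not the mean of the posterior or of its approximation.

The second result says that, as $(\alpha,\gamma)$ varies, \eqref{eq:EF} accounts for every attainable oracle inequality.

\begin{thm}
\label{thm:frontier}
The pair $(A,B)$ is attainable if and only if
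\[ B>2\quad\text{and}\quad A\ge\max\{1,A_{2/B}\}. \]
In particular, for every $X$ and $\pi$ there is an estimator such that
\[ \E_\mu\|\hat\mu-\mu\|^2\le\min_S\Bigl\{\E_\mu\|P_Sy-\mu\|^2+\frac2{\as}\,\sigma^2\log\frac1{\pi(S)}\Bigr\},\quad\text{for all $\mu$}, \]
and $2/\as=2.5100\ldots$ is the smallest constant for which this is true.
\end{thm}

For example, $(1.56,2.23)$ and $(3.66,2.03)$ are attainable. The value $B=2$ can be approached, but it is not attainable with any finite $A$.

The positive parts of both theorems follow from a functional inequality. Let $\varphi$ be the standard normal density on $\RR^n$, and define
\begin{equation}
\label{eq:ell}
\ell(y)=\sum_S\pi(S)\,\ell_S(y),\qquad\ell_S(y)=(1-\alpha)^{d_S/2}e^{\alpha\|P_Sy\|^2/2}.
\end{equation}
If $\sigma=1$ and $\gamma=1-\alpha$, then $D(y)=e^{-\alpha\|y\|^2/2}\ell(y)$.

\begin{thm}
\label{thm:lsi}
Let $\as\le\alpha<1$. Suppose that $Y$ has density $h\varphi$, where $h$ is smooth, positive, and constant outside a compact set. Then, for every $X$ and $\pi$,
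\[ \E\log\ell(Y)\le\frac\alpha2\,\E\|\nabla\log h(Y)\|^2. \]
\end{thm}

The function $\ell\varphi$ is a probability density, namely the marginal density of $y$ under a conjugate prior centered at zero. Hence the logarithmic Sobolev inequality of Gross (1975) gives the same bound with $\frac12$ in place of $\frac\alpha2$. That weaker bound would leave an unbounded term $(1-\alpha)\|P_S\mu\|^2$ in the risk. This is the shrinkage bias of a thin-tailed prior, which the empirical centering was designed to avoid. The extra factor $\alpha$ is exactly what is needed to remove it.

\subsection{Algorithm}
\label{SS:algorithm}

The estimator \eqref{eq:estimator} is implicit. We now give an explicit one which, like the algorithm of Yang and Martin (2020), averages fits obtained at different error variances. Take any $\alpha\in(0,1)$ and put $\gamma=1-\alpha$.
\begin{enumerate}
\item Draw a standard $n$-dimensional Brownian bridge $(Z_t)$, independent of $y$, and set $Y_t=ty+\sigma Z_t$.
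\item For $\gamma\le t\le1$, compute $m_t=\sum_Sw_t(S)P_SY_t/t$, where the weights sum to one and
\[ w_t(S)\propto\pi(S)\Bigl(\frac\gamma t\Bigr)^{d_S/2}\exp\Bigl\{\frac{\|P_SY_t\|^2}{2\sigma^2t}-\frac{\|P_SY_\gamma\|^2}{2\sigma^2\gamma}\Bigr\}. \]
\item Return $\tilde\mu=\alpha^{-1}\int_\gamma^1\E(m_t\mid y)\,dt$.
\end{enumerate}
Here $m_t$ is a posterior mean. The prior is the empirical prior centered on the pilot response $Y_\gamma/\gamma$, and the data are the independent response $(Y_t-Y_\gamma)/(t-\gamma)$, whose error variance is $\sigma^2/(t-\gamma)$. The construction adapts the progressive mixture idea (Barron, 1987; Catoni, 2004). Its analysis uses the known identity between divergence and integrated quadratic risk (George, Liang, and Xu, 2006; Verd\'u, 2010).

\begin{thm}
\label{thm:explicit}
For every $X$, $\pi$, and $\alpha\in(0,1)$, the estimator $\tilde\mu$ satisfies \eqref{eq:oracle} with $A=A_\alpha+1$ and $B=2/\alpha$. The same holds if Step~3 is replaced by an average of $m_t$ over any number of independent draws of $Z$ and of $t$, uniform on $[\gamma,1]$, with the risk also averaged over these draws.
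\end{thm}

For $\alpha\ge\as$, this exceeds the optimal bound by only $\sigma^2d_S$. In sparse regression that loss is of lower order.

\begin{cor}
\label{cor:sparse}
Let $p\ge8$, $\gamma=1/\log p$, and $\pi(S)\propto2^{-|S|}\binom p{|S|}^{-1}$. There is a universal constant $c_0$ such that, for every $X$ and every $1\le s\le p$,
\[ \sup_{\|\beta\|_0\le s}\E_{X\beta}\|\tilde\mu-X\beta\|^2\le\sigma^2s\{2\log(p/s)+\log\log p+c_0\}. \]
Moreover, as $s\to\infty$ and $s/p\to0$,
\[ \sup_{n,X}\;\inf_{\hat\mu}\;\sup_{\|\beta\|_0\le s}\E_{X\beta}\|\hat\mu-X\beta\|^2=\{2+o(1)\}\,\sigma^2s\log(p/s). \]
\end{cor}

The right-hand side is the minimax risk for an orthogonal design. To first order, then, no pattern of correlation among the predictors makes sparse prediction harder than orthogonality does.

\section{Special case: orthogonal design}
\label{S:orth}

The lower bounds come from $X=I_n$, with configurations that share one block of coordinates and are otherwise disjoint. These examples also determine the worst-case cost of choosing among $M$ models of dimension $d$. Define
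\[ \mathcal R(d,M)=\sigma^{-2}\sup\;\inf_{\hat\mu}\;\sup_\mu\Bigl\{\E_\mu\|\hat\mu-\mu\|^2-\min_{j\le M}\|\mu-P_{S_j}\mu\|^2\Bigr\}, \]
where the outer supremum is over all designs and all configurations $S_1,\ldots,S_M$ of rank at most $d$. For $x>0$, let $\tau(x)$ be the positive root of $\tau-\log(1+\tau)=2x$. Differentiation shows that $\alpha\mapsto A_\alpha+2x/\alpha$ decreases until $\alpha/(1-\alpha)=\tau(x)$ and then increases, and that its minimum value is $\tau(x)$. Therefore,
\begin{equation}
\label{eq:Psi}
\Psi(x):=\min_{\as\le\alpha<1}\Bigl(A_\alpha+\frac{2x}\alpha\Bigr)=\begin{cases}1+2x/\as&\text{if $x\le x_\star$}\\\tau(x)&\text{if $x\ge x_\star$},\end{cases}
\end{equation}
where $x_\star\approx1.164$ solves $\tau(x_\star)=\as/(1-\as)$. Also, $\Psi(x)\ge\tau(x)$ for all $x>0$.

\begin{thm}
\label{thm:regret}
For all $d\ge1$ and $M\ge2$, we have $\mathcal R(d,M)\le d\,\Psi(d^{-1}\log M)$. If $d\to\infty$ and $d^{-1}\log M\to x\in(0,\infty)$, then
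\[ d^{-1}\mathcal R(d,M)\to\Psi(x). \]
The same limit is obtained if we restrict to $X=I_n$ and to means $\mu$ that lie in one of the $M$ models.
\end{thm}

The proof is in Appendix~\ref{A:orth}. The quantity $d\{1+\tau(x)\}$ is the typical size of the largest of $M$ independent $\chi^2_d$ variables. Maxima of this kind also underlie the minimal penalties of Birg\'e and Massart (2007). Since the least favorable means have no approximation error, a larger factor in front of $\|\mu-P_S\mu\|^2$ in \eqref{eq:oracle} would not allow any better pair $(A,B)$.

\section{Conclusion}
\label{S:discuss}

We have determined the optimal constants in the oracle inequality for combining least squares fits, and shown that they can be read off the evidence of the empirical prior. The optimal pairs correspond to $\alpha+\gamma=1$ and $\alpha\ge\as$. On this line the conditional posterior covariance, $\sigma^2(\alpha+\gamma)^{-1}P_S$, equals the sampling covariance of the least squares fit. So the tuning that calibrates the posterior within a model also gives the optimal risk bounds across models.

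The results concern expected squared error, with Gaussian noise of known variance. The constants are optimal in the worst case over designs and priors, and particular families can allow smaller ones. Both of our estimators involve sums over configurations, and we make no claim about computing them efficiently. It would be interesting to know for which designs the posterior means in Section~\ref{SS:algorithm} can be replaced by mean-field approximations without changing the constant.

\appendix

\section{Background theory}

We use two known tools. The first is the Allegretto--Piepenbrink theorem, in the form given by Fischer-Colbrie and Schoen (1980, Theorem~1).

\begin{prop}
\label{prop:AP}
Let $V$ be a smooth function on $\RR^n$. If $\int(4\|\nabla\psi\|^2+V\psi^2)\ge0$ for every smooth, compactly supported $\psi$, then $4\nabla^2U=VU$ has a smooth positive solution on $\RR^n$.
\end{prop}

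The second is the F\"ollmer process. Its use for logarithmic Sobolev inequalities is due to Lehec (2013) and Eldan, Lehec, and Shenfeld (2020). Let $Y$ have density $h\varphi$, where $h$ is smooth, positive, and bounded, and $\nabla\log h$ grows at most linearly. With an independent standard Brownian bridge $(Z_t)$, put
\[ Y_t=tY+Z_t,\qquad H(t,z)=\int h(z+\sqrt{1-t}\,w)\,\varphi(w)\,dw. \]
Let $v_t$ and $C_t$ be the gradient and Hessian of $\log H(t,\cdot)$ at $Y_t$, and let $R(t)=\E\|v_t\|^2$. Thus $R(1)=\E\|\nabla\log h(Y)\|^2$.

\begin{prop}
\label{prop:follmer}
The density of $Y_t$ with respect to $\nm(0,tI)$ is $H(t,\cdot)$. Also, $v_t=\E(v_1\mid Y_t)$ and $2\,\E\log h(Y)=\int_0^1R(t)\,dt$. If $h$ is constant outside a compact set, then $C_t$ is bounded and $R'(t)=\E\tr C_t^2$. In that case, for $0<t<T\le1$, the matrix $I+(T-t)C_t$ is positive definite and
\begin{equation}
\label{eq:jump}
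R(T)-R(t)\ge(T-t)\,\E\tr\bigl[C_t^2\{I+(T-t)C_t\}^{-1}\bigr].
\end{equation}
\end{prop}

\begin{proof}
The law of $(Y_t)$ is Wiener measure reweighted by $h(Y_1)$. This gives the density of $Y_t$, and shows that $dY_t=v_t\,dt+dW_t$ for a Brownian motion $W$. Given $Y_t=z$, the density of $Y_T$ with respect to $\nm(z,(T-t)I)$ is $H(T,\cdot)/H(t,z)$. Hence
\[ \E(v_T\mid Y_t)=v_t\quad\text{and}\quad\E(Y_T\mid Y_t)=Y_t+(T-t)v_t. \]
It\^o's formula gives $d\log H(t,Y_t)=\ip{v_t}{dW_t}+\frac12\|v_t\|^2dt$ and $dv_t=C_t\,dW_t$, which yield the formulas for $\E\log h(Y)$ and $R'$. When $h$ is constant outside a compact set, $H$ is bounded away from zero and has bounded derivatives, so $C_t$ is bounded.

Differentiating the two conditional means with respect to $z$ shows that, given $Y_t$, the covariance matrix of $Y_T$ is $(T-t)\{I+(T-t)C_t\}$, and its cross-covariance with $v_T$ is $(T-t)C_t$. The former is positive definite because the conditional law has a density. Finally, $R(T)-R(t)=\E\|v_T-v_t\|^2$ is at least the mean variance explained by the conditional linear regression of $v_T$ on $Y_T$. This is \eqref{eq:jump}.
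\end{proof}

\section{Proofs from Section~\ref{S:main}}
\label{A:main}

By scaling, we take $\sigma=1$ from now on. For a projection $P$, write $P^\perp=I-P$. We start with two elementary lemmas. The first handles the fact that the projections $P_S$ need not commute.

\begin{lem}
\label{lem:algebra}
Let $P$ be a random orthogonal projection, and let $u$ and $r$ be square-integrable random vectors with $\E u=0$. Put $\bar P=\E P$ and $\bar r=\E r$. Then, for $0<g<1$,
\begin{multline*}
\tfrac45g^2\,\E\{\ip{Pr}{\bar r}-\ip u{\bar P(r+u)}\}\\
\le\E\bigl[\|P\{(1-g)u-gr\}\|^2+(1-g)^2\|P^\perp u\|^2+g(2-g)\|P^\perp r\|^2\bigr].
\end{multline*}
\end{lem}

\begin{proof}
Let $z=(1-g)u-g(r-\bar r)$. Then $\E z=0$ and $g(r+u-\bar r)=u-z$. Since $0\preceq\bar P\preceq I$,
\[ -\E\ip u{\bar P(r+u)}=g^{-1}\,\E\ip u{\bar P(z-u)}\le(4g)^{-1}\,\E\|z\|^2. \]
Also, $\E\ip{Pr}{\bar r}=\|\bar r\|^2-\E\ip{P^\perp r}{\bar r}$. It is therefore enough to show that the following variable is non-negative, since its last term has mean zero:
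\begin{align*}
&\|P(z-g\bar r)\|^2+\|P^\perp(z+gr-g\bar r)\|^2+g(2-g)\|P^\perp r\|^2\\
&\qquad-\tfrac45g^2\|\bar r\|^2+\tfrac45g^2\ip{P^\perp r}{\bar r}-\tfrac15g\|z\|^2+(2g-\tfrac35g^2)\ip z{\bar r}.
\end{align*}
The contribution from the range of $P$ is
\[ (1-\tfrac15g)\|Pz\|^2-\tfrac35g^2\ip{Pz}{P\bar r}+\tfrac15g^2\|P\bar r\|^2, \]
which is non-negative because $(\frac3{10}g^2)^2\le\frac45\cdot\frac15g^2$. With $w=r-\frac3{10}g\bar r$, the contribution from the range of $P^\perp$ is
\[ (1-\tfrac15g)\|P^\perp z\|^2+2g\ip{P^\perp z}{P^\perp w}+2g\|P^\perp w\|^2+(\tfrac15g^2-\tfrac9{50}g^3)\|P^\perp\bar r\|^2. \]
This is non-negative because $g^2\le2g(1-\frac15g)$ and the last coefficient is positive.
\end{proof}

The second lemma supplies the weights with which we will combine two inequalities. Put
\[ G(g)=2g+\log(1-g)\quad\text{and}\quad\eta=(1-\as)/\as. \]
The function $G$ is concave and vanishes at $0$ and $\as$. Since $G(0.7962)>0>G(0.8)$, we have $\frac14<\eta<0.256$.

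\begin{lem}
\label{lem:weights}
For $0<g<\as$, define
\[ x=\frac{\eta g}{1-g},\quad a=2g(1-g),\quad b=g-\frac{G(g)}{1-x},\quad\theta=b+(a-b)x. \]
Then $0\le b\le a$ and $0\le\theta\le\frac45g^2$.
\end{lem}

\begin{proof}
Note that $0<x<1$. Expanding in powers of $g$,
\begin{equation}
\label{eq:series}
(1-x)b=(1-x)g-G(g)=g^2\sum_{j\ge0}\Bigl(\frac1{j+2}-\eta\Bigr)g^j.
\end{equation}
The coefficients are positive for $j\le1$ and negative for $j\ge2$, so the sum divided by $g$ is decreasing in $g$. The sum vanishes at $g=\as$, where $x=1$ and $G=0$. Hence $b\ge0$.

The inequality $b\le a$ is equivalent to $G(g)\ge g(2g-1)(1-x)$. This is clear for $g\le\frac12$. For $g>\frac12$,
\[ G(g)=\int_g^{\as}\frac{2s-1}{1-s}\,ds\ge(2g-1)\frac{\as-g}{1-g}=\as(2g-1)(1-x), \]
which suffices. It follows that $\theta\ge0$.

Finally, $\theta=ax+(1-x)b$ and $ax=2\eta g^2$. Keeping only the terms $j=0,1,3$ in \eqref{eq:series},
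\[ \theta/g^2\le\tfrac12+\eta+\tfrac1{12}g-\tfrac1{20}g^3. \]
The last two terms have maximum $\sqrt5/54<0.042$, so $\theta/g^2<0.798$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Given $Y$, draw $S$ with probabilities $w_S(Y)=\pi(S)\ell_S(Y)/\ell(Y)$. Write $P=P_S$ and $d=\E d_S$, and let $\mathcal I$ be the mutual information between $S$ and $Y$. The quantity $\E\log\{w_S(Y)/\pi(S)\}$ equals $\mathcal I$ plus the divergence between the law of $S$ and $\pi$. Therefore,
\begin{equation}
\label{eq:start}
2\,\E\log\ell(Y)\le\alpha\,\E\|PY\|^2+d\log(1-\alpha)-2\mathcal I.
\end{equation}
We will show that the right-hand side is at most $\alpha R(1)$.

\medskip
{\em Step 1: three identities.} Take the bridge to be independent of $(S,Y)$. Given $S$, the density of $Y$ with respect to $\varphi$ is $h_S\propto hw_S$. This is smooth, positive, and bounded, and its logarithmic gradient grows at most linearly. So the first part of Proposition~\ref{prop:follmer} applies conditionally on $S$. Write the conditional version of $v_t$ as $v_t+u_t$. By Bayes's rule, $u_t$ is the gradient of $z\mapsto\log\prob(S\mid Y_t=z)$ at $z=Y_t$. In particular, $\E(u_t\mid Y_t)=0$, and
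\begin{equation}
\label{eq:MI}
2\mathcal I=2\,\E\log h_S(Y)-2\,\E\log h(Y)=\int_0^1\E\|u_t\|^2\,dt.
\end{equation}

Fix $t\in(0,1)$ and drop the subscript from $u$, $v$, and $C$. Define
\[ \xi=Y_t/t,\quad r=P\xi-v-u,\quad\bar P=\E(P\mid Y_t),\quad\bar r=\E(r\mid Y_t)=\bar P\xi-v, \]
together with the two numbers
\[ c=\E\tr(\bar PC)\quad\text{and}\quad\Delta=t^{-1}\,\E\tr\bar P^2-c. \]
The conditional score of $Y_t$, given $S$, is $v+u-\xi$. Integration by parts therefore gives
\begin{equation}
\label{eq:ibp}
\E\ip{\xi-v-u}f=\E\dv f
\end{equation}
for vector fields $f=f(S,Y_t)$, with the divergence taken in the second argument. We use three such fields. For each of them, $f$ and both integrands in \eqref{eq:ibp} are integrable, because $C$ is bounded and $\xi$, $u$, and $v$ have all moments. A cutoff argument then justifies \eqref{eq:ibp}.

First take $f=P\xi$, which gives $\E\ip{v+u}{P\xi}=\E\|P\xi\|^2-d/t$. Expand $\E\|r\|^2$, and use $\E\|P\xi\|^2=\E\|PY\|^2+d(1-t)/t$ and $\E\|v+u\|^2=R(t)+\E\|u\|^2$. The result is
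\begin{equation}
\label{eq:id1}
\E\|r\|^2=\E\|u\|^2+d/t-\{\E\|PY\|^2-d-R(t)\}.
\end{equation}
Next take $f=P(\xi-v)=P(r+u)$, which gives
\begin{equation}
\label{eq:id2}
\E\ip{Pr}{r+u}=d/t-c.
\end{equation}
Finally, take $f=\bar P\bar r$. Since $\partial_i\bar P=\E(u_iP\mid Y_t)$,
\[ \dv f=\E\{\ip u{P\bar r}+\ip u{\bar PP\xi}\mid Y_t\}+t^{-1}\tr\bar P^2-\tr(\bar PC). \]
The left-hand side of \eqref{eq:ibp} is $\E\ip{\xi-v}{\bar P\bar r}=\E\ip{P(r+u)}{\bar r}$. Substituting $P\xi=r+u+v$ and using $\E(u\mid Y_t)=0$, we obtain
\begin{equation}
\label{eq:id3}
\Delta=\E\{\ip{Pr}{\bar r}-\ip u{\bar P(r+u)}\}.
\end{equation}

\medskip
{\em Step 2: an inequality at each time.} Let $\tau=\alpha/(1-\alpha)$, and define
\[ g=\frac{\tau t}{1+\tau t},\qquad\omega=g(2-g),\qquad a=2g(1-g)=\omega-g^2. \]
Apply Lemma~\ref{lem:algebra} conditionally on $Y_t$, and take expectations. The right-hand side of the lemma is non-negative, so $\frac45g^2$ may be replaced by any $\theta\in[0,\frac45g^2]$. Expanding that right-hand side and using \eqref{eq:id3} gives
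\[ \theta\Delta\le(1-\omega)\,\E\|u\|^2+\omega\,\E\|r\|^2-a\,\E\ip{Pr}{r+u}. \]
By \eqref{eq:id1} and \eqref{eq:id2}, this says that
\begin{equation}
\label{eq:eachtime}
\omega\{\E\|PY\|^2-d-R(t)\}\le\E\|u\|^2+g^2d/t+(ac-\theta\Delta).
\end{equation}

\medskip
{\em Step 3: two bounds for the remainder.} From $\tr(tC-\bar P)^2\ge0$ we get
\begin{equation}
\label{eq:local}
c-\Delta\le tR'(t).
\end{equation}
We also claim that, for $t<T\le1$ and $x=t/T$,
\begin{equation}
\label{eq:nonlocal}
c-x\Delta\le\frac{R(T)-R(t)}{1-x}.
\end{equation}
To prove this, let $\lambda$ be an eigenvalue of $C$, and let $k\in[0,1]$ be the corresponding diagonal entry of $\bar P$ in an orthonormal eigenbasis of $C$. Then
\begin{equation}
\label{eq:scalar}
k\{(T+t)\lambda-k\}\le\frac{T^2\lambda^2}{1+(T-t)\lambda}.
\end{equation}
Indeed, the denominator is positive, so we may assume that the left-hand side is positive. Then $\lambda>0$, so $k\{1+(T-t)\lambda\}\le k+(T-t)\lambda$, and \eqref{eq:scalar} follows from the identity
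\[ \{(T+t)\lambda-k\}\{k+(T-t)\lambda\}=T^2\lambda^2-(t\lambda-k)^2. \]
Now sum \eqref{eq:scalar} over the eigenvalues, note that $\sum k^2\le\tr\bar P^2$, and apply \eqref{eq:jump}. This gives
\[ T(c-x\Delta)=(T+t)c-\E\tr\bar P^2\le T^2\,\frac{R(T)-R(t)}{T-t}, \]
which is \eqref{eq:nonlocal}.

\medskip
{\em Step 4: integration.} The function $g$ increases from $0$ to $\alpha\ge\as$, so there is $T\in(0,1]$ with $g(T)=\as$. Note that $tg'=g(1-g)$ and $(tg)'=\omega$.

For $t<T$, the ratio $x=t/T$ equals $\eta g/(1-g)$. Choose $b$ and $\theta$ as in Lemma~\ref{lem:weights}. Multiplying \eqref{eq:local} by $b$ and \eqref{eq:nonlocal} by $a-b$, and adding,
\[ ac-\theta\Delta\le b\,tR'(t)+\frac{a-b}{1-x}\{R(T)-R(t)\}. \]
Put $\Lambda(t)=t(g-b)=tG(g)/(1-x)$, so that $\Lambda(0)=0$. Since $t\,\frac{d}{dt}G(g)=a-g$,
\[ \Lambda'(t)=\frac{G(g)}{(1-x)^2}+\frac{a-g}{1-x}=\frac{a-b}{1-x}. \]
By Tonelli's theorem, $\int_0^T\Lambda'(t)\{R(T)-R(t)\}\,dt=\int_0^T\Lambda R'\,dt$. Hence
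\[ \int_0^T(ac-\theta\Delta)\,dt\le\int_0^T(bt+\Lambda)R'\,dt=\int_0^TtgR'\,dt. \]
For $t\ge T$, take $\theta=a$. This is allowed because $g\ge\as>\frac57$ implies $a\le\frac45g^2$. Also $a\le g$, so \eqref{eq:local} gives $ac-\theta\Delta\le tgR'$. Altogether,
\[ \int_0^1(ac-\theta\Delta)\,dt\le\int_0^1tgR'\,dt=\alpha R(1)-\int_0^1\omega R\,dt. \]

Finally, integrate \eqref{eq:eachtime} over $(0,1)$, using \eqref{eq:MI} and
\[ \int_0^1\omega\,dt=\alpha,\qquad\int_0^1\frac{g^2}t\,dt=-\log(1-\alpha)-\alpha. \]
The terms $\int\omega R\,dt$ and $\alpha d$ cancel, leaving
\[ \alpha\,\E\|PY\|^2\le2\mathcal I-d\log(1-\alpha)+\alpha R(1). \]
Together with \eqref{eq:start}, this proves the theorem.
\end{proof}

\begin{proof}[Proof that {\rm(a)} implies {\rm(b)} in Theorem~\ref{thm:evidence}]
Let $\bar\alpha=\max(\alpha,\as)<1$. Write $\bar F$, $\bar\kappa$, and $\bar\ell$ for the quantities associated with the parameters $(\bar\alpha,1-\bar\alpha)$. If $\alpha\ge\as$, then $\gamma\le1-\alpha$ gives $\kappa\ge\bar\kappa$. If $\alpha<\as$, then $\kappa\ge2=\bar\kappa$. In either case, \eqref{eq:gibbs} shows that
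\[ V(y):=F(y)-n\ge\bar F(y)-n=\|y\|^2-2n-(2/\bar\alpha)\log\bar\ell(y). \]
The function $V$ is smooth, and $|V|$ grows at most quadratically.

For a density $\rho=h\varphi$ as in Theorem~\ref{thm:lsi}, integration by parts gives
\[ \E\|\nabla\log h(Y)\|^2=\int\|\nabla\rho\|^2/\rho+\E\|Y\|^2-2n. \]
So Theorem~\ref{thm:lsi} implies $\int(\|\nabla\rho\|^2/\rho+V\rho)\ge0$. Apply this with $\rho$ proportional to $\psi^2+\varepsilon\varphi$, where $\psi$ is smooth and compactly supported and $\varepsilon>0$. By the Cauchy--Schwarz inequality,
\[ \frac{\|\nabla(\psi^2+\varepsilon\varphi)\|^2}{\psi^2+\varepsilon\varphi}\le4\|\nabla\psi\|^2+\varepsilon\frac{\|\nabla\varphi\|^2}\varphi. \]
Letting $\varepsilon\to0$ verifies the hypothesis of Proposition~\ref{prop:AP}. Hence the function $U$ in \eqref{eq:estimator} exists.

The field $\delta=2\nabla\log U$ satisfies $\|\delta\|^2+2\dv\delta=4\nabla^2U/U=V$. Let $\chi_k$ be smooth, compactly supported cutoffs with $0\le\chi_k\le1$, $\chi_k\to1$ pointwise, and $\|\nabla\chi_k\|\le1/k$. Stein's identity for the field $\chi_k^2\delta$ gives
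\[ \E_\mu\chi_k^2\|\hat\mu-\mu\|^2=\E_\mu\chi_k^2(\|y-\mu\|^2+V)+4\,\E_\mu\chi_k\ip{\nabla\chi_k}\delta. \]
If $r_k^2$ denotes the left-hand side, then the last term is at most $4(r_k+\sqrt n)/k$ in absolute value. So $r_k$ is bounded and this term tends to zero. The risk is finite by Fatou's lemma. By dominated convergence, it equals $n+\E_\mu V(y)=\E_\mu F(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}, and of the rest of Theorem~\ref{thm:evidence}]
Let $\as\le\alpha<1$ and $\gamma=1-\alpha$, so that $\kappa=A_\alpha+1\ge2$. By the implication just proved and \eqref{eq:EF}, the pair $(A_\alpha,2/\alpha)$ is attainable. Taking $\alpha=\max(2/B,\as)$ proves sufficiency in Theorem~\ref{thm:frontier}.

Conversely, suppose that $(A,B)$ is attainable. A uniform prior gives $\mathcal R(d,M)\le Ad+B\log M$. The lower bound in Theorem~\ref{thm:regret}, which is proved independently below, then gives $A+Bx\ge\Psi(x)$ for all $x>0$. Letting $x\to0$ shows that $A\ge1$. Since $\Psi(x)\ge\tau(x)$, we also get
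\[ A\ge\sup_{\tau>0}\bigl[\tau-\tfrac12B\{\tau-\log(1+\tau)\}\bigr]. \]
The supremum is infinite if $B\le2$. Otherwise it is attained at $\tau=2/(B-2)$ and equals $A_{2/B}$. This proves Theorem~\ref{thm:frontier}.

In Theorem~\ref{thm:evidence}, (b) clearly implies (c). If (c) holds, then $(\kappa-1,2/\alpha)$ is attainable by \eqref{eq:EF}; here $\kappa-1\ge0$, as the case of one configuration and $\mu=0$ shows. Hence $\alpha<1$, $\kappa\ge2$, and $\kappa-1\ge A_\alpha$. The last inequality is equivalent to $\alpha+\gamma\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
The process $Y_t-t\mu$ is a standard Brownian motion. Let $\Pi$ be the mixture $\sum_S\pi(S)\,\nm(P_SY_\gamma/\gamma,\gamma^{-1}P_S)$. For $t\ge\gamma$, put
\[ N_t=\int\exp\{\ip\nu{Y_t-Y_\gamma}-\tfrac12(t-\gamma)\|\nu\|^2\}\,\Pi(d\nu). \]
Gaussian integration shows that $N_t$ is the sum of the unnormalized weights in Step~2 of the algorithm, and that $m_t$ is the mean of the corresponding tilted distribution. We have $N_\gamma=1$, and It\^o's formula gives $d\log N_t=\ip{m_t}{dY_t}-\frac12\|m_t\|^2dt$. Since $\|m_t\|\le\|Y_t\|/\gamma$, we may take expectations:
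\[ 2\,\E\log N_1=\alpha\|\mu\|^2-\int_\gamma^1\E\|m_t-\mu\|^2\,dt. \]
On the other hand, $\E(\|P_SY_1\|^2-\|P_SY_\gamma\|^2/\gamma)=\alpha\|P_S\mu\|^2$. Keeping a single term of $N_1$ therefore gives
\[ 2\,\E\log N_1\ge2\log\pi(S)+d_S\log\gamma+\alpha\|P_S\mu\|^2. \]
Combining the two displays,
\[ \frac1\alpha\int_\gamma^1\E\|m_t-\mu\|^2\,dt\le\|\mu-P_S\mu\|^2+(A_\alpha+1)d_S+\frac2\alpha\log\frac1{\pi(S)}. \]
Both claims now follow from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
If $|S|\le s$, then $-\log\pi(S)\le s\log(2ep/s)+\log2$. By Theorem~\ref{thm:explicit}, the risk is at most
\[ (1-\gamma)^{-1}\{s\log(1/\gamma)+2s\log(2ep/s)+2\log2\}. \]
For $\gamma=1/\log p$ we have $(1-\gamma)^{-1}\le1+2/\log p$, and the first claim follows. Taking $\gamma=1/\log(p/s)$ instead gives the upper bound in the second claim. The matching lower bound is the minimax theorem of Donoho et al.\ (1992) for $X=I_p$, quoted in the introduction.
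\end{proof}

\section{Proofs from Section~\ref{S:orth}}
\label{A:orth}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The upper bound follows from the attainability of $(A_\alpha,2/\alpha)$ for $\alpha\ge\as$, with a uniform prior, and from \eqref{eq:Psi}.

For the lower bound, put $d_1=\lfloor d\min(1,x/x_\star)\rfloor$ and $d_0=d-d_1$. Then $d_1\to\infty$ and $d_1^{-1}\log M\to x_1:=\max(x,x_\star)$. Take $X=I_n$ with $n=d_0+Md_1$. Split the coordinates into a common block of size $d_0$ and $M$ blocks of size $d_1$. Let $S_j$ be the union of the common block and block $j$.

Fix $K>0$ and $0<\tau<\tau(x_1)$, and draw $\mu$ as follows. The common coordinates are independent $\nm(0,K)$. An index $J$ is uniform on $\{1,\ldots,M\}$, the coordinates in block $J$ are independent $\nm(0,\tau)$, and all remaining coordinates are zero. Then $\mu$ lies in model $S_J$, so $\mathcal R(d,M)$ is at least the Bayes risk.

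Write $y_j$ for the observations in block $j$, and $w_j=\prob(J=j\mid y)$. The posterior mean in block $j$ is $w_j\tau y_j/(1+\tau)$. Since $\E\sum_jw_j^2\|y_j\|^2=\E(w_J\|y_J\|^2)$, the Bayes risk equals
\begin{equation}
\label{eq:bayes}
\frac{K}{1+K}\,d_0+\tau d_1-\Bigl(\frac\tau{1+\tau}\Bigr)^2\E(w_J\|y_J\|^2).
\end{equation}

Let $L_j$ be the likelihood ratio of $\nm(0,(1+\tau)I)$ to $\nm(0,I)$ at $y_j$, and let $\bar L=M^{-1}\sum_jL_j$. Then $w_J=L_J/(M\bar L)$. Now $\bar L$ is the density of $(y_1,\ldots,y_M)$ with respect to pure noise, so $\prob(\bar L\le\varepsilon)\le\varepsilon$ for every $\varepsilon>0$. By the law of large numbers,
\[ d_1^{-1}\log L_J\to\tfrac12\{\tau-\log(1+\tau)\}<x_1\quad\text{in probability}. \]
Hence $w_J\to0$ in probability. Since $w_J\le1$ and $\E\|y_J\|^4=O(d_1^2)$, the Cauchy--Schwarz inequality shows that the last term in \eqref{eq:bayes} is $o(d)$.

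Let $d\to\infty$, and then let $K\to\infty$ and $\tau\uparrow\tau(x_1)$. For $x\ge x_\star$, this gives $\liminf d^{-1}\mathcal R(d,M)\ge\tau(x)$. For $x<x_\star$, it gives the lower bound
\[ 1+\{\tau(x_\star)-1\}\,x/x_\star=1+2x/\as, \]
because the two branches of \eqref{eq:Psi} agree at $x_\star$. In both cases the bound is $\Psi(x)$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alquier, P. and Lounici, K. (2011). PAC-Bayesian bounds for sparse regression estimation with exponential weights. {\em Electron. J. Stat.}, 5.
\item Barron, A. R. (1987). Are Bayes rules consistent in information? In {\em Open Problems in Communication and Computation}. Springer.
\item Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. {\em Ann. Statist.}, 46.
\item Birg\'e, L. and Massart, P. (2001). Gaussian model selection. {\em J. Eur. Math. Soc.}, 3.
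\item Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. {\em Probab. Theory Related Fields}, 138.
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\em Ann. Math. Statist.}, 42.
\item Catoni, O. (2004). {\em Statistical Learning Theory and Stochastic Optimization}. Springer.
\item Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. {\em Ann. Statist.}, 40.
\item Dalalyan, A. S. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. {\em Mach. Learn.}, 72.
\item Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. {\em Biometrika}, 81.
\item Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. (1992). Maximum entropy and the nearly black object. {\em J. Roy. Statist. Soc. Ser. B}, 54.
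\item Eldan, R., Lehec, J., and Shenfeld, Y. (2020). Stability of the logarithmic Sobolev inequality via the F\"ollmer process. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 56.
\item Fischer-Colbrie, D. and Schoen, R. (1980). The structure of complete stable minimal surfaces in 3-manifolds of non-negative scalar curvature. {\em Comm. Pure Appl. Math.}, 33.
\item George, E. I., Liang, F., and Xu, X. (2006). Improved minimax predictive densities under Kullback--Leibler loss. {\em Ann. Statist.}, 34.
\item Gross, L. (1975). Logarithmic Sobolev inequalities. {\em Amer. J. Math.}, 97.
\item Lehec, J. (2013). Representation formula for the entropy and functional inequalities. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 49.
\item Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. {\em IEEE Trans. Inform. Theory}, 52.
\item Martin, R., Mess, R., and Walker, S. G. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. {\em Bernoulli}, 23.
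\item Ray, K. and Szab\'o, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. {\em J. Amer. Statist. Assoc.}, 117.
\item Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. {\em Ann. Statist.}, 39.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\em Ann. Statist.}, 9.
\item Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. {\em Ann. Statist.}, 44.
\item Verd\'u, S. (2010). Mismatched estimation and relative entropy. {\em IEEE Trans. Inform. Theory}, 56.
\item Yang, Y. and Martin, R. (2020). Variational approximations of empirical Bayes posteriors in high-dimensional linear models. arXiv:2007.15930.
\end{list}

\end{document}
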